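# Nyström Method with Cluster Centroids as Landmarks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the centroids of a clustering can serve as landmarks in the Nyström method. If the landmarks are chosen among the $n$ instances, the worst-case error in the Frobenius norm exceeds that of the best rank $k$ approximation by a factor growing as $\sqrt n$. We show that centroids in the kernel feature space remove the dependence on $n$. Every kernel matrix has a clustering with $O(k^2/\varepsilon)$ cells whose centroids attain the factor $1+\varepsilon$, and $\Omega(k^2/\ln k)$ cells are needed for any constant factor. More generally, for $K\ge 401k$ cells and every Schatten $p$-norm, we give upper and lower bounds that agree up to constants and a factor $(\ln K)^{1-1/p}$. For fixed $k$ and $K$, the worst-case factor is bounded if $p\le2$, of order $(\ln\ln n)^{1-1/p}$ if $2<p<\infty$, and of order $\ln n$ in the operator norm. The last case identifies, up to a factor $\ln K$, the eigenvalue gap needed for cluster centroids to capture the principal subspace of arbitrary data.

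## 1. Introduction

The Nyström method approximates a kernel matrix by projecting the data onto the span of a few landmarks (Williams & Seeger, 2001). In experiments, cluster centroids are among the best landmarks (Zhang et al., 2008; Kumar et al., 2012). A possible explanation is the claim of Ding & He (2004) that optimal $K$-means centroids span a principal subspace. Oglic & Gärtner (2017) showed that this claim is false in general. They proved it assuming a large eigenvalue gap and a centroid subspace that has a basis of singular vectors. They then used kernel $K$-means++ samples in place of the centroids and obtained a bound on the relative Frobenius error containing the factor $\sqrt{n-K}$.

Growth of order $\sqrt n$ is unavoidable for any method whose landmarks are instances (Wang & Zhang, 2013). This leaves open whether centroids themselves are better, and how much of the principal subspace a clustering can capture without assumptions on the data.

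We answer both questions. The table gives the worst-case ratio between the error with the best $K$ landmarks and the best rank $k$ error. Additive and multiplicative constants are omitted, $K$ is at least a constant multiple of $k$, and $n$ is large. The last column is our result, and it is tight up to a factor $(\ln K)^{1-1/p}$.

| Schatten norm | $K$ instances | centroids of $K$ cells |
|---|---|---|
| $1\le p<2$ | $k^{1/p}n^{1-1/p}/K$ | $k/K^{1/p}$ |
| $p=2$ (Frobenius) | $\sqrt{kn}/K$ | $k/\sqrt K$ |
| fixed $2<p<\infty$ | $k^{1/p}n^{1-1/p}/K$ | $\frac kK(K+\ln\ln n)^{1-1/p}$ |
| $p=\infty$ (operator) | $n/K$ | $k+\frac kK\ln n$ |

Thus the Frobenius norm is the last Schatten norm in which centroids admit a guarantee independent of the sample size. The upper bounds hold for all kernels and are attained by a divisive clustering procedure that runs in expected polynomial time. Minimizing the $K$-means potential does not attain them.

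Section 2 fixes the notation, Section 3 states the results, and Section 4 relates them to earlier work. The proofs are in Appendix A.

## 2. Nyström Method

In this section, we describe the method in a form that covers both instances and centroids. Let $H=\Phi^\top\Phi\in\mathbb R^{n\times n}$ be a kernel matrix, where the columns of $\Phi$ are the feature vectors of the instances. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be its eigenvalues and $H_k$ a best rank $k$ approximation. We write $\|\cdot\|_p$ for the Schatten $p$-norm, $|\cdot|$ for the Euclidean norm, and $q$ for the conjugate exponent, $1/p+1/q=1$. The letters $c$ and $C$ denote positive absolute constants whose values may change.

For a matrix $F$ with $n$ rows, the Nyström approximation with the columns of $\Phi F$ as landmarks is

$$\tilde H_F=HF(F^\top HF)^{+}F^\top H=\Phi^\top\Pi_F\Phi ,$$

where $\Pi_F$ is the orthogonal projection onto the span of the landmarks. Equivalently,

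$$x^\top(H-\tilde H_F)x=\min_{g\in\operatorname{range}F}\,(x-g)^\top H(x-g)\qquad\text{for all }x\in\mathbb R^n. \tag{1}$$

If the columns of $F$ are coordinate vectors, the landmarks are instances.

A *clustering* is a partition of $\{1,\dots,n\}$ into cells. Its indicator matrix $P$ has one column for each cell, namely the indicator vector of the cell scaled to unit length. The columns of $\Phi P$ are multiples of the cell centroids in the feature space, as in kernel $K$-means. Hence $\tilde H_P$ is the Nyström approximation with these centroids as landmarks. The range of $P$ consists of the vectors that are constant on each cell.

## 3. Cluster Centroids as Landmarks

We first explain why the clustering cannot be chosen by the $K$-means potential. We then state the two main theorems and specialize them to the Frobenius norm and to the principal subspace. The first observation is in the spirit of Proposition 2 of Oglic & Gärtner (2017).

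**Proposition 1.** *For every $K\ge2$ there is a kernel matrix with $H=H_2$ whose optimal $K$-means clustering has $\tilde H_P\ne H$.*

The best clustering behaves very differently. Define

$$L_p(n)=\begin{cases}0,&1\le p\le2,\\[3pt] \dfrac{\ln\left(1+\frac2p\ln n\right)}{\ln\frac p{p-2}},&2<p<\infty,\\[9pt] \ln n,&p=\infty,\end{cases}$$

and put

$$N=\min\{n,\;k(K+L_p(n))\},\qquad \Delta_p=\frac{k^{1/p}N^{1/q}}{K}. \tag{2}$$

**Theorem 2.** *Let $1\le p\le\infty$ and $401k\le K\le n$. Every $n\times n$ kernel matrix $H$ has a clustering with at most $K$ cells such that*

$$\|H-\tilde H_P\|_p\le(1+C\Delta_p)\,\|H-H_k\|_p .$$

*Given $H$ and its top $2k$ eigenvectors, such a clustering can be found in expected polynomial time in exact arithmetic.*

**Theorem 3.** *Let $1\le p\le\infty$ and $401k\le K\le n$. There is an $n\times n$ kernel matrix $H\ne H_k$ such that every clustering with at most $K$ cells satisfies*

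$$\|H-\tilde H_P\|_p\ge\Big(\frac{c\,\Delta_p}{(\ln K)^{1/q}}-1\Big)\|H-H_k\|_p .$$

For instances as landmarks, the worst case is described by the same expression $\Delta_p$ with $N=n$ (Section 4.2). Passing to centroids therefore replaces the sample size by the effective size $k(K+L_p(n))$.

The procedure behind Theorem 2 starts with a single cell and repeatedly splits a cell into at most three parts. A candidate split is obtained by whitening the principal coordinates locally, subsampling the instances, and cutting the subsample with a random hyperplane. A potential function decides whether the candidate is accepted.

The subsampling explains the threshold at $p=2$. A centroid gives equal weight to all members of its cell, whereas the entries of an eigenvector can have many magnitudes. Subsampling imitates unequal weights at the price of extra variance. For $p\le2$, this variance is affordable over all magnitudes at once. For $p>2$, it is affordable only within each of about $L_p(n)$ ranges of magnitudes.

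In the Frobenius norm we also obtain the dependence on the accuracy.

**Corollary 4.** *Let $401k\le K\le n$.*

*(a) Every kernel matrix has a clustering with at most $K$ cells such that*
$$\|H-\tilde H_P\|_2^2\le\Big(1+\frac{Ck^2}{K}\Big)\|H-H_k\|_2^2 .$$

*(b) Every kernel matrix has a clustering with at most $K$ cells, and a matrix $G$ with $k$ columns in $\operatorname{range}P$, such that $\|H-\tilde H_G\|_2\le(1+Ck/\sqrt K)\|H-H_k\|_2$. Here $\tilde H_G$ has rank at most $k$.*

*(c) If $k$ is sufficiently large, $K\le k^{5/2}$ and $n\ge kK$, there is a kernel matrix $H\neq H_k$ for which every clustering with at most $K$ cells has*
$$\|H-\tilde H_P\|_2^2\ge\Big(1+\frac{ck^2}{K\ln K}\Big)\|H-H_k\|_2^2 .$$

We now return to the claim of Ding & He (2004). Suppose that $\lambda_k>0$. Define $\sin\theta_P$ as the maximum of $|u-\Pi_Pu|$ over unit vectors $u$ in the span of the top $k$ left singular vectors of $\Phi$.

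**Corollary 5.** *Let $401k\le K\le n$. Every data set has a clustering with at most $K$ cells such that*

$$\sin^2\theta_P\le C\Delta_\infty\frac{\lambda_{k+1}}{\lambda_k}\le Ck\Big(1+\frac{\ln n}{K}\Big)\frac{\lambda_{k+1}}{\lambda_k}.$$

*Conversely, if $\Delta_\infty/\ln K$ exceeds an absolute constant, there is a data set with $\lambda_k/\lambda_{k+1}\ge c\Delta_\infty/\ln K$ for which every such clustering has $\sin\theta_P\ge1/2$.*

In particular, $O(k)$ centroids approximately capture the top $k$ principal directions of any data set in which $\lambda_k/\lambda_{k+1}$ is large compared with $k+\ln n$.

## 4. Discussion

We first review related work and credit the tools we use. We then compare centroids with instances and describe the scope of the results.

### 4.1. Related Approaches

Zhang et al. (2008) and Pourkamali-Anaraki & Becker (2016) analyze centroids in the instance space. Their bounds are in terms of the quantization error, which can be positive even when $H=H_k$. Boedihardjo et al. (2024) and Jain et al. (2023) study the covariance lost when each instance is replaced by its centroid. That loss can decay as slowly as $(\ln K)^{-1/2}$. The Nyström method uses only the span of the centroids, which is why polynomially many cells can suffice.

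Sparse sketches (Clarkson & Woodruff, 2013) form signed sums over random cells chosen independently of the data. The bounds of Gittens & Mahoney (2016) for Nyström approximation with random projections depend on the trace norm of the tail in the Frobenius case. Relative Frobenius error is available from other forms of approximation, such as the modified Nyström method (Wang & Zhang, 2013) and the algorithm of Musco & Woodruff (2017). These do not project the data onto the span of landmarks.

For a single vector, a logarithmic loss in passing to piecewise constant vectors is familiar from Bollobás & Nikiforov (2004). Our selection step adapts the lower barrier of Batson et al. (2012), which Boutsidis et al. (2014) applied to column selection. The local whitening uses ridge leverage scores (Alaoui & Mahoney, 2015; Musco & Musco, 2017). The analysis of a hyperplane cut through the arcsine series is classical (see, e.g., Alon & Naor, 2006).

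### 4.2. Instances as Landmarks

In the trace norm, $O(k/\varepsilon)$ instances already give relative error $1+\varepsilon$ (Guruswami & Sinop, 2012; see Epperly et al., 2026, for a recent survey). In the Frobenius norm, the bounds of Li et al. (2016) and Oglic & Gärtner (2017) grow as $\sqrt n$. Wang & Zhang (2013) proved lower bounds of order $\sqrt{kn}/K$ and $n/K$ in the Frobenius and operator norms.

The corresponding statement for all $p$ follows from Lemma 9 below. Take $D=I$, and let the columns of $V$ be normalized indicators of $k$ disjoint sets of size $\lfloor n/k\rfloor$. For any $K$ instances the lemma applies with $\mu=2kK/n$, so the ratio is at least $k^{1/p}n^{1/q}/(6K)-1$. The second construction in the proof of Proposition 8 uses only instances and matches this order. Hence centroids improve the dependence on $n$ in every Schatten norm other than the trace norm.

### 4.3. Scope of the Results

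The quadratic dependence on $k$ in Corollary 4 is caused by the disjointness of the cells. If the landmarks may be the means of $K$ overlapping subsets, our proof gives the ratio $1+C\frac kK(1+L_p(n))^{1/q}$ (see the end of Appendix A.1). Then $O(k/\varepsilon)$ landmarks suffice in the Frobenius norm.

Our centroids lie in the feature space and need not have preimages in the instance space. The procedure reads the whole kernel matrix and uses its leading eigenvectors, so it is not meant as a faster way to compute a low-rank approximation. We have not optimized the constant $401$. We leave open the range $k\le K<401k$ and the logarithmic factor between Theorems 2 and 3.

## A. Proofs

**Proof of Proposition 1.** Take the linear kernel on the $2K$ points $(j-\frac{K+1}2,\pm\eta)$, $1\le j\le K$, where $0<2K\eta^2<1/2$. Pairing the points with equal first coordinate has potential $2K\eta^2$. Every other clustering with at most $K$ cells joins two points at distance at least $1$, so its potential is at least $1/2$. The optimal centroids therefore span only the first axis, while the data span the plane. ∎

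For $p>2$, both main proofs use the function

$$\psi(t)=\frac p2(\gamma^t-1),\qquad \gamma=\frac p{p-2},$$

with $\psi(t)=t$ and $\gamma=1$ when $p=\infty$. It is increasing and convex, and

$$\psi(0)=0,\qquad \psi(t+1)=\gamma\,(\psi(t)+1),\qquad \psi(L_p(n))=\ln n. \tag{3}$$

We abbreviate $L=L_p(n)$.

### A.1. Upper Bounds

Fix a rank $r$. Let $V\in\mathbb R^{n\times r}$ contain the top $r$ orthonormal eigenvectors of $H$, and let $v_i^\top$ be its rows. Put $E=H-H_r$, so that $E\succeq0$ and $EV=0$.

**Lemma 6.** *Suppose that the columns of $G\in\mathbb R^{n\times r}$ lie in $\operatorname{range}P$ and that $V^\top G=I$. Then*

$$\|H-\tilde H_P\|_p\le\|H-\tilde H_G\|_p\le\|E+E^{1/2}GG^\top E^{1/2}\|_p\le\|E\|_p+r^{1/p}\|G^\top EG\|_\infty .$$

*Proof.* By (1), $0\preceq H-\tilde H_P\preceq H-\tilde H_G$. Now take $F=G$ and $g=GV^\top x$ in (1). Since $V^\top(x-g)=0$, we get $H-\tilde H_G\preceq Z^\top Z$ with $Z=E^{1/2}(I-GV^\top)$. Since $E^{1/2}V=0$, we have $ZZ^\top=E+E^{1/2}GG^\top E^{1/2}$. The last step is the triangle inequality. ∎

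We next construct the candidate splits. Fix an integer $m\ge1$ and divide the indices into *levels*. For $p\le2$, there is one level. For $p>2$, put $x_i=\sqrt m\,|v_i|$ and $t_j=e^{-\psi(j)/2}$. The levels are

$$\{i:x_i\ge1\},\qquad\{i:t_j\le x_i<t_{j-1}\}\quad(1\le j\le\lceil L\rceil),\qquad\{i:x_i<t_{\lceil L\rceil}\}.$$

In both cases there are at most $\lceil L\rceil+2$ levels.

**Lemma 7.** *Partition the indices into at most $m$ blocks, each contained in a level. There is a measure $\nu$ on $\mathbb R^n$, of total mass at most $n+1$, with the following properties. It is concentrated on vectors $f$ that are supported in one block and have entries in $\{0,\pm a\}$ for some $a=a(f)\le1$. The matrix $Q=\int ff^\top d\nu$ satisfies*

$$\frac1\pi VV^\top+\frac1nI\preceq Q\preceq3I,\qquad\|Q\|_q\le5(rm)^{1/q}. \tag{4}$$

*Proof.* For a block $S$ and $i\in S$, define

$$\Sigma_S=\frac1mI+\sum_{j\in S}v_jv_j^\top,\qquad u_i=\Sigma_S^{-1/2}v_i,\qquad h_i=|u_i|,\qquad a_S=\max_{i\in S}h_i .$$

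The Gram matrix $\Gamma_S$ of the vectors $u_i$ satisfies $0\preceq\Gamma_S\preceq I$ and $\operatorname{tr}\Gamma_S\le r$. Also, $h_i\le\min\{1,\sqrt m\,|v_i|\}$.

Let $\Gamma=\bigoplus_S\Gamma_S$. Since $\sum_S\Sigma_S\preceq2I$, the Cauchy–Schwarz inequality gives, for $w\in\mathbb R^n$ and $y\in\mathbb R^r$,

$$\langle V^\top w,y\rangle=\sum_S\Big\langle\sum_{i\in S}w_iu_i,\ \Sigma_S^{1/2}y\Big\rangle\le(w^\top\Gamma w)^{1/2}\sqrt2\,|y| .$$

Hence $\Gamma\succeq\frac12VV^\top$.

For each block with $a_S>0$, draw $\xi\sim\mathcal N(0,I_r)$ and independent Bernoulli variables $b_i$ with means $h_i/a_S$. Set

$$f_i=a_S\,b_i\operatorname{sign}\langle u_i,\xi\rangle\quad(i\in S),\qquad f_i=0\quad(i\notin S).$$

Let $\nu$ be the sum of these distributions over the blocks, together with a mass $1/n$ at each coordinate vector.

Indices with $h_i=0$ give zero rows and columns in the following computation, so we omit them. Let $\varrho_{ij}=\langle u_i,u_j\rangle/(h_ih_j)$. The identity $\mathbb E[\operatorname{sign}\langle u_i,\xi\rangle\operatorname{sign}\langle u_j,\xi\rangle]=\frac2\pi\arcsin\varrho_{ij}$ yields

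$$Q=A+\Lambda+\frac1nI .$$

Here $A=\bigoplus_SA_S$ has entries $\frac2\pi h_ih_j\arcsin\varrho_{ij}$ within blocks, and $\Lambda$ is diagonal with entries $a_Sh_i-h_i^2\in[0,1]$.

Write $\frac2\pi\arcsin t=\sum_{s\ge0}\alpha_st^{2s+1}$, where $\alpha_s\ge0$, $\alpha_0=2/\pi$ and $\sum_s\alpha_s=1$. Then $A_S=\sum_s\alpha_s\,\Gamma_S\circ\varrho^{\circ2s}$, with entrywise products and powers. By the Schur product theorem, entrywise multiplication by a correlation matrix preserves the relations $0\preceq\cdot\preceq I$. Thus $\frac2\pi\Gamma\preceq A\preceq I$, which proves the first part of (4). Moreover $\operatorname{tr}A=\sum_ih_i^2\le rm$, so $\|A\|_q\le(rm)^{1/q}$.

It remains to bound $\Lambda$. If $p\le2$, then $q\ge2$ and $\Lambda_{ii}\le h_i\le1$, so $\|\Lambda\|_q\le(rm)^{1/q}$.

If $p>2$, then (3) gives $t_{j-1}=\sqrt e\,t_j^{1-2/p}$. Outside the last level we therefore have $a_S\le\sqrt e\,x_i^{1-2/p}$, and so $\Lambda_{ii}\le\sqrt e\,x_i^{2/q}$. In the last level, $\Lambda_{ii}\le t_{\lceil L\rceil}^2\le1/n$. Since $\sum_ix_i^2=rm$, we obtain $\|\Lambda\|_q\le\sqrt e\,(rm)^{1/q}+1$.

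Together with $\|I/n\|_q\le1$, these estimates prove the second part of (4). ∎

**Proposition 8.** *Let $200r+1\le K\le n$ and $N_r=\min\{n,r(K+L)\}$. In expected polynomial time one can find a clustering with at most $K$ cells, and a matrix $G$ with columns in $\operatorname{range}P$, such that $V^\top G=I$ and*

$$\|G^\top EG\|_\infty\le\frac CK\Big(N_r^{1/q}\|E\|_p+r\|E\|_\infty\Big).$$

*Proof.* **The splits.** We start with one cell and make $T=\lfloor(K-1)/2\rfloor\ge100r$ steps. Each step selects a vector $f$ from a measure $\nu$ and splits the cell containing its support according to the values of $f$. After the step, $f$ lies in $\operatorname{range}P$, and this range never shrinks. The final number of cells is at most $2T+1\le K$. There are two constructions of $\nu$.

1. If $N_r<n$, put $m=K+\lceil L\rceil+1$. The blocks are the nonempty intersections of the current cells with the levels, and $\nu$ comes from Lemma 7. Since $f$ is supported in one block, a step adds at most two blocks. Their number thus never exceeds $m$.
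2. If $N_r=n$, let $\nu$ put mass one on each coordinate vector, so that $Q=I$.

In both cases the first part of (4) holds at every step. Hölder's inequality and $m\le2(K+L)$ give $\operatorname{tr}(EQ)\le10N_r^{1/q}\|E\|_p$. Put

$$\tau=10N_r^{1/q}\|E\|_p+9r\|E\|_\infty .$$

If $E=0$, put $\tau=1$ instead; in that case only $V^\top G=I$ has to be shown.

**The invariants.** We maintain three matrices, initially $D=E$, $W=V$ and $M=0\in\mathbb R^{r\times r}$. Given the selected vector $f$ and a number $d>f^\top Ef$, we put $z=W^\top f$ and update

$$D'=D-\frac{Dff^\top D}{d},\qquad W'=W-\frac{Dfz^\top}{d},\qquad M'=M+\frac{zz^\top}{d}.$$

We claim that the following statements hold throughout.

(i) $0\preceq D\preceq E$ and $V^\top W=I$.

(ii) $W^\top W\preceq I+\|E\|_\infty M$.

(iii) There is a linear map $g:\mathbb R^n\times\mathbb R^r\to\operatorname{range}P$ such that $w=x+g(x,y)$ satisfies
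$$V^\top w=W^\top x+My,\qquad w^\top Ew\le x^\top Dx+y^\top My .$$

For (i), the inequality $(f^\top Dx)^2\le d\,x^\top Dx$ gives $D'\succeq0$. Also, $0\preceq D\preceq E$ implies $V^\top D=0$, so $V^\top W'=V^\top W$.

For (ii), let $Z_1$ and $Z_2$ have as columns the vectors $Df/\sqrt d$ and $z/\sqrt d$ from the steps made so far. Then $W=V-Z_1Z_2^\top$, where $V^\top Z_1=0$, $Z_1Z_1^\top=E-D\preceq E$ and $Z_2Z_2^\top=M$. Hence $W^\top W=I+Z_2Z_1^\top Z_1Z_2^\top\preceq I+\|E\|_\infty M$.

Statement (iii) holds initially with $g=0$. After a step, set

$$s=\frac{z^\top y-f^\top Dx}{d},\qquad g'(x,y)=sf+g(x+sf,y).$$

Then $W^\top(x+sf)+My=W'^\top x+M'y$, and

$$(x+sf)^\top D(x+sf)\le x^\top Dx+2sf^\top Dx+s^2d=x^\top D'x+\frac{(z^\top y)^2}{d}.$$

Applying the old statement to $(x+sf,y)$ gives the new one.

**The selection.** Put

$$\delta=\frac1{30\tau},\qquad\varphi=\frac{2r}{T\delta},\qquad\ell_t=t\delta-\frac r\varphi .$$

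We choose $f$ and $d$ so that after $t$ steps

$$M\succ\ell_tI,\qquad\operatorname{tr}(M-\ell_tI)^{-1}\le\varphi. \tag{5}$$

This holds for $t=0$. Assume it for some $t<T$, and let $B=(M-\ell_{t+1}I)^{-1}$. The eigenvalues of $M-\ell_tI$ are at least $1/\varphi\ge2\delta$. Therefore

$$B\succ0,\qquad\operatorname{tr}B\le2\varphi,\qquad\operatorname{tr}B\le\varphi+\delta\operatorname{tr}B^2. \tag{6}$$

Since $\ell_{t+1}\le\ell_T=r/\varphi$, we also have $\operatorname{tr}(BM)=r+\ell_{t+1}\operatorname{tr}B\le3r$.

For a candidate $f$, with $z=W^\top f$, define

$$X(f)=z^\top B^2z,\qquad Y(f)=\delta\operatorname{tr}(B^2)\,\big(f^\top Ef+z^\top Bz\big).$$

By (4) and (i),

$$\int X\,d\nu\ge\frac1\pi\operatorname{tr}B^2+\frac1n\operatorname{tr}(B^2W^\top W). \tag{7}$$

By (4) and (ii), $\int z^\top Bz\,d\nu\le3\operatorname{tr}(BW^\top W)\le6\varphi+9r\|E\|_\infty$. Consequently,

$$\int Y\,d\nu\le\delta(\tau+6\varphi)\operatorname{tr}B^2\le\Big(\frac1{30}+\frac{12}{100}\Big)\operatorname{tr}B^2\le\frac{\operatorname{tr}B^2}{2\pi}\le\frac12\int X\,d\nu .$$

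By (7), $\int(X-Y)\,d\nu\ge\operatorname{tr}(B^2W^\top W)/(2n)>0$. On the other hand, $|f|^2\le n$ gives $X\le n\operatorname{tr}(B^2W^\top W)$. So $\nu\{X>Y\}\ge1/(2n^2)$, and an expected $O(n^3)$ draws from the normalized measure produce a vector with $X(f)>Y(f)$.

Select this vector and take

$$d=\frac{z^\top B^2z}{\delta\operatorname{tr}B^2}-z^\top Bz>f^\top Ef .$$

The Sherman–Morrison formula and (6) give

$$\operatorname{tr}(M'-\ell_{t+1}I)^{-1}=\operatorname{tr}B-\frac{z^\top B^2z}{d+z^\top Bz}=\operatorname{tr}B-\delta\operatorname{tr}B^2\le\varphi .$$

Since $M'\succeq M\succ\ell_{t+1}I$, this proves (5) for $t+1$.

**The conclusion.** After $T$ steps, $M\succ\ell_TI=\frac{T}{60\tau}I$. Define $G$ by $Gy=g(0,M^{-1}y)$. By (iii), $V^\top G=I$ and $G^\top EG\preceq M^{-1}\preceq\frac{60\tau}{T}I$. Finally, $T\ge K/3$. ∎

**Proof of Theorem 2.** Apply Proposition 8 with $r=2k$. We have

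$$N_r\le2N,\qquad\|E\|_p\le\|H-H_k\|_p,\qquad\|E\|_\infty=\lambda_{2k+1}\le k^{-1/p}\|H-H_k\|_p .$$

Since $k\le N$, it follows that

$$\|G^\top EG\|_\infty\le\frac{CN^{1/q}}{K}\,\|H-H_k\|_p. \tag{8}$$

Lemma 6 completes the proof. ∎

If overlapping subsets are allowed, the blocks never need to be refined. We can then use Lemma 7 at every step with the levels as blocks and $m=\lceil L\rceil+2$. The columns of $G$ are combinations of the selected vectors $f$, and hence of the indicators of at most $2T$ sets $\{f>0\}$ and $\{f<0\}$. This replaces $N$ by $k(1+L)$ in (8) and proves the statement in Section 4.3.

### A.2. Lower Bounds

In this part, $V$ is a matrix with $k$ orthonormal columns that we are free to choose. It suffices to construct examples with at most $n$ instances, because adding zero feature vectors does not enlarge the family of centroid subspaces.

**Lemma 9.** *Let $D\succ0$, $\mu>0$ and $H=D+\frac k\mu VV^\top$. Then $\|H-H_k\|_p\le\|D\|_p$. Suppose that $F$ has independent columns and that*

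$$M_F=V^\top F(F^\top DF)^{-1}F^\top V$$

*has trace at most $\mu$. Then $R=H-\tilde H_F$ satisfies*

$$\operatorname{tr}\big(V^\top(R+D)V\big)\ge\frac{k^2}{3\mu},\qquad\|R\|_p\ge\frac{k^{1+1/p}}{3\mu}-\|D\|_p .$$

*Proof.* The first claim holds because $H-D$ has rank $k$. Let $y\in\mathbb R^k$ be a unit vector, $g\in\operatorname{range}F$ and $s>0$. We have

$$(Vy-g)^\top H(Vy-g)+y^\top V^\top DVy\ge\frac k\mu|y-V^\top g|^2+\frac12g^\top Dg .$$

The first term on the right is at least $2s\langle y,y-V^\top g\rangle-s^2\mu/k$. Since

$$y^\top M_Fy=\max_{0\ne g\in\operatorname{range}F}\frac{\langle y,V^\top g\rangle^2}{g^\top Dg}, \tag{9}$$

the second term is at least $2s\langle y,V^\top g\rangle-2s^2y^\top M_Fy$. Minimize over $g$ using (1), and sum over an orthonormal basis of vectors $y$. This gives

$$\operatorname{tr}\big(V^\top(R+D)V\big)\ge2sk-3\mu s^2 .$$

Take $s=k/(3\mu)$. The last claim follows because the trace is at most $k^{1/q}(\|R\|_p+\|D\|_p)$. ∎

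**Proof of Theorem 3.** We construct $V$, $D$ and $\mu$ such that $\operatorname{tr}M_P\le\mu$ for every clustering with at most $K$ cells, and

$$\frac{k^{1+1/p}}{3\mu\|D\|_p}\ge\frac{c\,\Delta_p}{(\ln K)^{1/q}}. \tag{10}$$

In both cases below $D$ has more than $k$ rows, so $H\ne H_k$. The theorem then follows from Lemma 9.

*Case 1: $L<K$.* Let $n_0=\min\{n,\lceil kK/\ln K\rceil\}$, so that $n_0\ge32k$. Let $\Omega$ be an $n_0\times k$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt{n_0}-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). It is therefore at least $\sqrt{n_0}/4$ with probability at least $1-1/e$.

For a fixed clustering, $\|P^\top\Omega\|_2^2$ is a chi-squared variable with at most $kK$ degrees of freedom. It exceeds $x$ with probability at most $2^{kK/2}e^{-x/4}$. There are at most $K^{n_0}$ clusterings. So, except with probability $(\sqrt2/e)^{kK}<1/2$, all of them satisfy

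$$\|P^\top\Omega\|_2^2\le4(kK+n_0\ln K).$$

Fix $\Omega$ with both properties, and put $V=\Omega(\Omega^\top\Omega)^{-1/2}$ and $D=I$. Since $n_0\ln K\le2kK$,

$$\operatorname{tr}M_P=\|P^\top V\|_2^2\le\frac{64(kK+n_0\ln K)}{n_0}\le\mu:=\frac{192\,kK}{n_0}.$$

The left side of (10) equals $k^{1/p}n_0^{1/q}/(576K)$. As $N\le\min\{n,2kK\}\le2n_0\ln K$, this proves (10).

*Case 2: $L\ge K$.* Here $p>2$. Let $J=\lfloor L/\ln(8k)\rfloor\ge2$, and define

$$n_1=1,\qquad n_{j+1}=\lceil(4kn_j)^\gamma\rceil .$$

The example has $J$ groups of indices, and group $j$ has size $kn_j$. We first check that it fits. Since $n_{j+1}\le(8kn_j)^\gamma$, (3) gives $\ln n_j\le\psi(j-1)\ln(8k)$. The total size is at most $2kn_J\le(8k)^{\psi(J)}$. By convexity, $\psi(J)\le\psi(L)/\ln(8k)$, so the total size is at most $n$.

Divide group $j$ into $k$ sets of size $n_j$, and let the columns of $V_j$ be their normalized indicators. Let $U\in\mathbb R^{kJ\times k}$ consist of $J$ stacked copies of $I_k/\sqrt J$. Define

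$$\Xi=\bigoplus_jV_j,\qquad V=\Xi U,\qquad D_0=\bigoplus_jn_j^{-1/p}I_{kn_j},\qquad D=\Xi\Xi^\top+D_0 .$$

Then $V^\top V=I$ and $\|D\|_p\le2(kJ)^{1/p}$.

We show that each cell is effective in essentially one group. Consider a cell $S$ with $s_j$ indices in group $j$, and put

$$\sigma_S^2=\mathbf 1_S^\top D_0\mathbf 1_S=\sum_js_jn_j^{-1/p},\qquad z_S=\Xi^\top\mathbf 1_S/\sigma_S .$$

The component $z_{S,j}\in\mathbb R^k$ of $z_S$ in group $j$ satisfies

$$|z_{S,j}|\le\frac{\min\{\sqrt{s_j},\ s_j/\sqrt{n_j}\}}{\sigma_S}\le\min\Big\{\frac{\beta_j}{\sigma_S},\ \frac{\sigma_S}{\alpha_j}\Big\},\qquad\alpha_j=n_j^{1/2-1/p},\quad\beta_j=\sqrt{kn_j}.$$

By construction, $\alpha_j\le\beta_j\le\alpha_{j+1}/2$. Let $j(S)$ be the first $j$ with $\beta_j>\sigma_S$, or $J$ if there is none. Use the bound $\beta_j/\sigma_S$ for $j<j(S)$ and the bound $\sigma_S/\alpha_j$ for $j>j(S)$. Summing two geometric series gives

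$$\sum_{j\ne j(S)}|z_{S,j}|\le3. \tag{11}$$

It remains to control combinations of cells. Let $\Theta_j$ be the orthogonal projection in $\mathbb R^k$ onto the span of $\{z_{S,j}:j(S)=j\}$. Then $\Theta=\bigoplus_j\Theta_j$ has rank at most $K$. Let $Z$ have the columns $z_S$. For $g=\sum_Sx_S\mathbf 1_S/\sigma_S$, the disjointness of the cells gives $g^\top Dg=|Zx|^2+|x|^2$. Moreover,

$$\langle y,V^\top g\rangle=\langle\Theta Uy,Zx\rangle+\langle Z^\top(I-\Theta)Uy,x\rangle .$$

By (9) and the Cauchy–Schwarz inequality, $y^\top M_Py\le|\Theta Uy|^2+|Z^\top(I-\Theta)Uy|^2$. The vector $(I-\Theta)z_S$ vanishes in group $j(S)$. So (11) yields

$$\operatorname{tr}M_P\le\|\Theta U\|_2^2+\sum_S|U^\top(I-\Theta)z_S|^2\le\frac KJ+\frac{9K}{J}=:\mu .$$

The left side of (10) is thus at least $kJ^{1/q}/(60K)$. Since $N\le2kL\le4kJ\ln K$, this proves (10). ∎

### A.3. Corollaries

**Proof of Corollary 4.** (a) Use $r=2k$, and let $\lambda=\|G^\top EG\|_\infty$. By (8), $\lambda^2\le C(k/K)\|H-H_k\|_2^2$. The matrix $E^{1/2}GG^\top E^{1/2}$ has rank at most $2k$ and operator norm $\lambda$. Lemma 6 therefore gives

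$$\begin{aligned}\|H-\tilde H_P\|_2^2&\le\|E\|_2^2+4k\lambda_{2k+1}\lambda+2k\lambda^2\\&\le\|E\|_2^2+k\lambda_{2k+1}^2+6k\lambda^2\le\|H-H_k\|_2^2+6k\lambda^2 .\end{aligned}$$

(b) Use Proposition 8 with $r=k$. Since $N_r\le kK$ and $k\le\sqrt{kK}$, we get $\|G^\top EG\|_\infty\le C\sqrt{k/K}\,\|E\|_2$. Now apply Lemma 6.

(c) Take the matrix from Case 1 above. Here $n_0=\lceil kK/\ln K\rceil$, $\mu\le192\ln K$ and $\|H-H_k\|_2^2=n_0-k$. By Lemma 9, the $k$ largest eigenvalues of $R=H-\tilde H_P$ sum to at least $k^2/(3\mu)-k$. For large $k$, their squares therefore sum to at least $ck^3/\ln^2K$.

Since $H\succeq I$, (1) gives $R\succeq I-PP^\top$. So at least $n_0-K$ eigenvalues of $R$ are at least one, and

$$\|R\|_2^2\ge n_0-k+\frac{ck^3}{\ln^2K}-K .$$

For $K\le k^{5/2}$ and large $k$, the term $K$ is at most half of the term before it. Dividing by $n_0-k\le kK/\ln K$ proves the claim. ∎

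**Proof of Corollary 5.** A unit vector $u$ in the top $k$ left singular subspace can be written as $\Phi x$ with $|x|^2\le1/\lambda_k$. Hence

$$|u-\Pi_Pu|^2=x^\top(H-\tilde H_P)x\le\|H-\tilde H_P\|_\infty/\lambda_k .$$

Theorem 2 and $\Delta_\infty\ge1$ give the first claim.

For the converse, take the example of Theorem 3 with $p=\infty$. Put $t=k/(\mu\|D\|_\infty)$, which is at least $c\Delta_\infty/\ln K$ by (10). After dividing $H$ by $\|D\|_\infty$, we have $t\le\lambda_k\le\lambda_1\le t+1$ and $\lambda_{k+1}\le1$. By Lemma 9, every clustering satisfies

$$\frac t3-1\le\|H-\tilde H_P\|_\infty=\|(I-\Pi_P)\Phi\Phi^\top(I-\Pi_P)\|_\infty\le(t+1)\sin^2\theta_P+1 .$$

For $t\ge27$, this forces $\sin^2\theta_P\ge1/4$. ∎
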